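# How Small Can the Wedge Pool Be? Near-Tight Memory Bounds for Unbiased Streaming Triangle Estimation on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority Edge Sampling (PES), due to Etemadi and Lu, is an unbiased estimator of the number of triangles in an edge stream. By their analysis, it reaches relative standard error $\varepsilon$ with a pool of order $P=1/(\varepsilon^2\rho)$ wedges, where $\rho$ is the clustering coefficient. We determine how far this can be improved by any estimator that is unbiased on every stream and has a fixed memory cap.

Our benchmark is a random graph of equal, disjoint communities, with density $\rho\le1/2$ and expected degree $d\ge1$, scanned in random order. The variance is averaged over the graph and the order, and $\varepsilon^{-2}$ is at most the expected triangle count. Let $m=P/d+\sqrt P$. One pass requires $\Omega(m\log(1/\rho))$ bits, and $r$ passes in the same order require $\Omega(m/r^3)$ bits. A one-pass estimator attains $O(m\log N)$ bits on $N$ nodes. The one-pass bounds agree up to a constant when $\rho$ is polynomially small in $N$. The lower bounds extend to all independent-edge graphs with edge probabilities at most $1/2$.

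## 1 Introduction

Streaming estimators of the triangle count $\Delta$ are usually judged in two steps. One first proves that the estimator is unbiased, and then compares its variance with that of its competitors at equal memory. TRIÈST [2], MASCOT [3], GPS [4] and PES [1] were all evaluated in this way. Such comparisons do not tell us how much room for improvement is left.

PES gives the question a concrete form. It keeps a pool of wedges and waits for edges that close them. The fraction that close is proportional to the clustering coefficient $\rho$. Etemadi and Lu [1] conclude that a relative standard error (RSE) of $\varepsilon$ calls for a pool of order $P=1/(\varepsilon^2\rho)$. Could another unbiased estimator do with far less, perhaps by sketching or by making several passes?

Known lower bounds do not answer this. They concern specially built graphs in which the triangles are hidden. On an ordinary random graph $\Delta$ is concentrated, so an algorithm can be accurate without reading its input. Any obstacle there has to come from unbiasedness itself.

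We show that there is such an obstacle, and we measure it. Consider random community graphs of expected degree $d$, in random order, with variance averaged over the input. Up to a factor $O(\log N)$, the memory cap that an unbiased estimator needs is

$$m=\frac{P}{d}+\sqrt P .$$

This holds for any constant number of passes in the same order, provided $\varepsilon^{-2}\le\mathbb E\Delta$. For one pass and polynomially small $\rho$, which includes sparse Erdős–Rényi graphs, the answer is $\Theta(m)$ words. Thus the pool of PES can be reduced by a factor of about $\min(d,\sqrt P)$, and no further. To our knowledge, these are the first variance lower bounds on such graphs that cover all unbiased estimators with a memory cap, whether or not they sample.

Our contributions are: 1) a one-pass lower bound for independent-edge graphs with edge probabilities at most $1/2$ (Theorem 1); 2) a multi-pass lower bound for the same graphs, based on a decomposition lemma for sparse random bits (Theorem 2); 3) a one-pass estimator that matches them on community graphs, in the sense above (Theorem 3 and Corollary 1).

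## 2 Background and Related Work

Graphs are simple and have node set $\{1,\dots,N\}$. We write $M$, $\Lambda$ and $\Delta$ for the numbers of edges, wedges (paths of length two) and triangles.

In an *independent-edge graph*, each pair $e$ has an independent indicator $x_e\sim\mathrm{Bernoulli}(p_e)$, with $p_e\le1/2$. We call $e$ *admissible* if $p_e>0$, and ignore all other pairs. Each pair also has an independent uniform time $t_e\in[0,1]$. The stream lists the edges by increasing time, so its order is uniformly random. We assume $\mathbb E\Delta>0$.

**Table 1. Summary of the notation**

| Notation | Meaning |
|---|---|
| $\rho$ | $\max_e p_e$ |
| $d$ | $\max_v\sum_u p_{uv}$, the largest expected degree |
| $\tau_{uv}$ | $\sum_w p_{uw}p_{vw}$, the expected number of common neighbours |
| $T$ | $\mathbb E\Delta=\frac13\sum_e p_e\tau_e$ |
| $S,\ r$ | memory in bits ($S\ge1$), number of passes |
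| $V$ | $\mathbb E(\widehat\Delta-\Delta)^2$, over the graph, the order and the coins |
| RSE | $\sqrt V/T$ |
| $c$ | a positive absolute constant, not always the same |

A *community graph* divides the nodes into groups of equal size $b$. It has $p_e=\rho$ inside groups and $p_e=0$ between them, with $d=\rho(b-1)\ge1$. The case $b=N$ is the Erdős–Rényi graph. Direct counting gives

$$3T/\mathbb E\Lambda=\rho,\qquad N\rho d^2/12\le T\le N\rho d^2/6. \tag{1}$$

Hence $\rho$ plays the role of the clustering coefficient.

An *$S$-bit estimator* has at most $2^S$ memory states and a free read-only random tape. Its next state is an arbitrary function of the current state, the edge, the pass number and the tape. Its output $\widehat\Delta$ is a real function of the final state and the tape. All passes use the same order. The estimator may depend on the probabilities $p_e$.

The estimator is *unbiased* if, for every graph and every order, its mean over the tape is $\Delta$. In that case $V$ is its variance averaged over streams.

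### 2.1 Sampling methods

MASCOT, TRIÈST and GPS keep a sample of edges. Jha, Seshadhri and Pinar [5] add a reservoir of wedges formed by sampled edges. PES admits a wedge to its pool even when only the first edge was sampled. It bounds its edge sample only in expectation, and we use its nominal size for comparison.

Kallaugher and Price [6] and Jayaram and Kallaugher [7] combine node sampling with edge sampling. The latter need $O(\varepsilon^{-2}(M/\Delta)(\Delta_E+\sqrt{\Delta_V}))$ words. Here $\Delta_E$ and $\Delta_V$ are the largest numbers of triangles on one edge and on one node. Our estimator takes its sampling pattern from [7] and its reservoir weights from [2]. We add a control variate, which lets it match the lower bound when clustering is high.

### 2.2 Lower bounds

For constant $\varepsilon$, the bound of [7] is optimal up to logarithms in the worst case [6, 8]. Sawettamalya and Yu [9] recently proved a one-pass bound of $\Omega(\min\{M,MN/(\varepsilon^2\Delta)\})$ for a range of $\Delta$. Worst-case bounds are also known for random order [10] and for several passes [11, 12]. By averaging independent runs, these results give variance bounds of order $1/S$ on their hard instances. Our bounds hold where $\Delta$ is predictable, and they contain a further term of order $1/S^2$.

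Our proofs draw on several earlier ideas. Lemma 1 is a Cramér–Rao argument; Barnes, Han and Özgür [13] develop such arguments under communication constraints. The $1/S$ term is a relative of the Gap-Hamming bound [14]. Lemma 2 is a biased form of the level-one inequality, proved by entropy as in [15].

The closest technique to Section 4 is that of Girish, Sinha, Tal and Wu [16]. They follow the posterior means in a protocol as a martingale, and insert extra messages to control variances in Gaussian space. We need variances proportional to the small probabilities $p_e$. We obtain them from an entropy potential, in the spirit of the decompositions of Eldan [17] and Austin [18]. The last step of Lemma 3 is the known link between subadditivity of variance and spectral independence [19].

## 3 The One-Pass Lower Bound

We begin with one pass, where the source of the two terms in $m$ is easiest to see. The reduction in Section 3.1 holds for any number of passes. We assume $V<\infty$ throughout, and $\|\cdot\|$ denotes the Frobenius norm.

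### 3.1 The reduction

Let $\omega$ consist of the tape and all the times. Let $E_1,E_2,E_3$ be the admissible pairs whose times lie in the first, second and last third of $[0,1]$. Draw an independent copy $x'$ of $x$, and put $\xi_e=x_e-x'_e$. The $\xi_e$ are independent, with

$$\mathbb E\xi_e=0,\qquad p_e\le\mathbb E\xi_e^2\le2p_e .$$

For $\sigma\in\{0,1\}^3$, let $G^\sigma$ use $x$ on $E_i$ if $\sigma_i=0$, and $x'$ on $E_i$ otherwise. Run the estimator on all eight graphs with the same $\omega$, and set

$$Z=\sum_\sigma(-1)^{|\sigma|}\widehat\Delta(G^\sigma),\qquad F=\sum_\sigma(-1)^{|\sigma|}\Delta(G^\sigma).$$

A triangle that misses some $E_i$ cancels in $F$. Let $\mathcal R$ be the set of triples $(e_1,e_2,e_3)\in E_1\times E_2\times E_3$ that form a triangle. Let $A_i$ be the symmetric matrix with entries $\xi_e$ on $E_i$ and zero elsewhere. Then

$$F=\sum_{\mathcal R}\xi_{e_1}\xi_{e_2}\xi_{e_3}=\operatorname{tr}(A_1A_2A_3).$$

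Distinct triangles give orthogonal terms, and a triangle meets all three thirds with probability $2/9$. Therefore

$$2T/9\le\mathbb EF^2\le16T/9. \tag{2}$$

**Lemma 1.** *Suppose the estimator is unbiased. Let $U$ be a bounded function of $(x,x',t)$. Let $\mathcal F$ be a $\sigma$-field for which $Z$ is measurable, and put $\widehat U=\mathbb E[U\mid\mathcal F]$. Then*

$$(\mathbb E[FU])^2\le64\,(V+T)\,\mathbb E\widehat U^2 .$$

*Proof.* Unbiasedness gives $\mathbb E[Z\mid x,x',t]=F$. Hence $\mathbb E[FU]=\mathbb E[ZU]=\mathbb E[Z\widehat U]$. Each of the eight streams has the original distribution, so $\mathbb E(Z-F)^2\le64V$ by Minkowski's inequality. By (2),

$$\mathbb EZ^2=\mathbb EF^2+\mathbb E(Z-F)^2\le64(V+T).$$

The Cauchy–Schwarz inequality completes the proof. ∎

Three players who know $\omega$ can simulate the eight runs. Player $i$ holds $z_i=(x_e,x'_e)_{e\in E_i}$. In turn, each player advances all eight runs through her third of the stream and announces the eight states. This takes $8S$ bits per turn.

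Given $\omega$, the probability of any transcript factors into a function of $z_1$, a function of $z_2$ and a function of $z_3$. Thus *the three inputs remain independent given $\omega$ and the transcript, and a message changes only the speaker's posterior*. The same is true if the players use private coins.

### 3.2 The variance

Write $\mathrm{KL}(\alpha\|p)$ for the relative entropy between two Bernoulli distributions. All entropies are in nats.

**Lemma 2.** *Let $y_i\sim\mathrm{Bernoulli}(p_i)$ be independent, with $0<p_i\le\rho\le1/2$. Let $\alpha_i$ be the posterior mean of $y_i$ given a $K$-bit message. Then*

$$\mathbb E\sum_i(\alpha_i-p_i)^2\le K/\log_2(1/\rho).$$

*Proof.* Mutual information is superadditive over independent coordinates, so $\sum_i\mathbb E\,\mathrm{KL}(\alpha_i\|p_i)\le K\ln2$. Ordentlich and Weinberger [20] prove that, for $p\le1/2$,

$$\mathrm{KL}(\alpha\|p)\ge\frac{\ln((1-p)/p)}{1-2p}\,(\alpha-p)^2,$$

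where the coefficient is $2$ at $p=1/2$. This coefficient is at least $\ln(1/p)$, because $-\ln(1-p)\le2p\ln2\le2p\ln(1/p)$. ∎

**Theorem 1.** *Let $s=S/\log_2(1/\rho)$. On any independent-edge graph, every unbiased one-pass $S$-bit estimator satisfies*

$$V+T\ \ge\ c\left[\frac{\big(\sum_ep_e\sqrt{\tau_e}\big)^2}{s}+\frac{\big(\sum_e\tau_e\sqrt{p_e}\big)^2}{s^2}\right].$$

*Proof.* Let $\pi_1,\pi_2$ be the first two messages. Put $\widehat A_1=\mathbb E[A_1\mid\omega,\pi_1]$ and $\widehat A_2=\mathbb E[A_2\mid\omega,\pi_1,\pi_2]$.

If $x_e,x'_e$ have posterior means $\alpha,\alpha'$, then $(\alpha-\alpha')^2\le2(\alpha-p_e)^2+2(\alpha'-p_e)^2$. Each pair occurs twice in its matrix. Since $z_2$ still has its prior distribution given $(\omega,\pi_1)$, Lemma 2 yields

$$\mathbb E\|\widehat A_1\|^2\le32s,\qquad \mathbb E\big[\|\widehat A_2\|^2\mid\omega,\pi_1\big]\le32s. \tag{3}$$

*First term.* Take $U=\sum_{\mathcal R}\tau_{e_1}^{-1/2}\xi_{e_1}\xi_{e_2}\xi_{e_3}$, and let $\mathcal F$ be generated by $(\omega,\pi_1,z_2,z_3)$. Each ordering of the pairs of a triangle lies in $\mathcal R$ with probability $1/27$. Hence

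$$\mathbb E[FU]\ge\tfrac2{27}\sum_ep_e\sqrt{\tau_e}.$$

Conditioning on $\mathcal F$ replaces $\xi_{e_1}$ by the corresponding entry of $\widehat A_1$. Two pairs determine a triangle, so the products $\xi_{e_2}\xi_{e_3}$ are orthogonal. For fixed $e_1$, their second moments sum to at most $4\tau_{e_1}$. Therefore $\mathbb E\widehat U^2\le2\,\mathbb E\|\widehat A_1\|^2\le64s$.

*Second term.* Take $U=\sum_{\mathcal R}p_{e_3}^{-1/2}\xi_{e_1}\xi_{e_2}\xi_{e_3}$, and let $\mathcal F$ be generated by $(\omega,\pi_1,\pi_2,z_3)$. Now

$$\mathbb E[FU]\ge\tfrac2{27}\sum_e\tau_e\sqrt{p_e}.$$

Put $W=\widehat A_1\widehat A_2$. By conditional independence,

$$\widehat U=\sum_{\{u,w\}\in E_3}p_{uw}^{-1/2}\,\xi_{uw}\,(W_{uw}+W_{wu}).$$

Averaging over $z_3$ and then using (3), we get

$$\mathbb E\widehat U^2\le4\,\mathbb E\|W\|^2\le4\,\mathbb E\big[\|\widehat A_1\|^2\|\widehat A_2\|^2\big]\le4096s^2 .$$

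In both cases $\mathcal F$ determines $Z$. Apply Lemma 1 to each case and average the two bounds. ∎

Theorem 1 makes no assumption on degrees. For example, take any network $H$ with $\Delta_H>0$ triangles, of which $\delta_e$ contain the edge $e$. Keep each edge with probability $1/2$. Then every unbiased one-pass estimator, even one that knows $H$, has

$$\mathrm{RSE}^2\ge c\left[\frac{(\sum_e\sqrt{\delta_e})^2}{\Delta_H^2\,S}+\frac1{S^2}\right]-\frac8{\Delta_H}.$$

## 4 The Multi-Pass Lower Bound

The preceding proof used the fact that nothing is known about $z_3$ when the wedges are chosen. This fails in a second pass. Earlier messages may have made some closing edges likely, or strongly correlated. We repair the argument by having each player reveal additional information at no cost in a suitable potential.

### 4.1 The decomposition

Fix a finite index set $I$ and numbers $p_i\in(0,1/2]$. The *prior* on $\{0,1\}^I$ is the product of the distributions $\mathrm{Bernoulli}(p_i)$. For a distribution $\nu$ on $\{0,1\}^I$, let $\nu_i$ be the mean of coordinate $i$. Call $\nu$ *clean* if

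$$\operatorname{Var}_{y\sim\nu}\Big(\sum_iw_iy_i\Big)\le44\sum_ip_iw_i^2\quad\text{for all }w\in\mathbb R^I.$$

The prior is clean.

**Lemma 3.** *There is a function $\Psi$ on distributions with the following properties.*

*(a) $\Psi$ vanishes at the prior, and $\Psi(\mu)\ge\sum_i(\mu_i-p_i)^2$.*

*(b) If $\mu=\sum_{j=1}^K\lambda_j\nu^j$ is a mixture, then $\sum_j\lambda_j\Psi(\nu^j)\le\Psi(\mu)+\ln K$.*

*(c) Every $\mu$ is a finite mixture $\sum_j\lambda_j\nu^j$ of clean distributions with $\sum_j\lambda_j\Psi(\nu^j)\le\Psi(\mu)$.*

*Proof.* Let $\mathsf H$ be entropy and $h$ binary entropy. Define

$$\kappa_i(\alpha)=\min\{\tfrac12\mathrm{KL}(\alpha\|p_i),\ \alpha+p_i\},\qquad \Psi(\mu)=\sum_i(h+\kappa_i)(\mu_i)-\mathsf H(\mu).$$

The function $h+\frac12\mathrm{KL}(\cdot\|p_i)$ equals $h/2$ plus an affine function. So $h+\kappa_i$ is a minimum of two concave functions, and is concave.

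(a) Subadditivity gives $\sum_ih(\mu_i)\ge\mathsf H(\mu)$, with equality at the prior, and $\kappa_i(p_i)=0$. Both expressions in $\kappa_i(\alpha)$ are at least $(\alpha-p_i)^2$, the first by Pinsker's inequality.

(b) Use concavity together with $\mathsf H(\mu)\le\sum_j\lambda_j\mathsf H(\nu^j)+\ln K$.

(c) Among all finite mixtures equal to $\mu$, choose one that minimizes the average of $\Psi$. A minimizer exists: by Carathéodory's theorem $2^{|I|}+1$ components suffice, and $\Psi$ is continuous on a compact set. The minimum is at most $\Psi(\mu)$.

Let $\nu$ be a component of positive weight. No splitting of $\nu$ can lower the average of $\Psi$. We deduce in two steps that $\nu$ is clean. Call $i$ *free* if $0<\nu_i<1$.

*Step 1: free coordinates have small means.* Let $i$ be free, and write $\alpha=\nu_i$ and $p=p_i$. Split $\nu$ according to the value of $y_i$. On average, $-\mathsf H$ rises by $h(\alpha)$, while the $i$th binary entropy falls by $h(\alpha)$. By concavity, the terms of the other coordinates do not rise. Minimality therefore requires

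$$\kappa_i(\alpha)\le(1-\alpha)\kappa_i(0)+\alpha\kappa_i(1).$$

Now $\kappa_i(0)\le-\frac12\ln(1-p)<p$ and $\kappa_i(1)\le1+p$. So the right side is strictly less than $\alpha+p$, and

$$\tfrac12\mathrm{KL}(\alpha\|p)<\alpha+p. \tag{4}$$

Since $\mathrm{KL}(\alpha\|p)\ge\alpha\ln(\alpha/p)+p-\alpha$, we obtain $\ln(\alpha/p)<3+p/\alpha$. This forces $\alpha<22p$.

*Step 2: correlations are small.* Let $\varphi(y)=\sum_iw_i(y_i-\nu_i)$ and $\gamma_i=\operatorname{Cov}_\nu(\varphi,y_i)$. For small $\theta$, split $\nu$ equally into the two distributions $\nu(y)(1\pm\theta\varphi(y))$. Their coordinate means are $\nu_i\pm\theta\gamma_i$, and $\gamma_i=0$ unless $i$ is free.

For free $i$, the strict inequality (4) shows that $h+\kappa_i$ equals $h/2$ plus an affine function near $\nu_i$. The average of $\Psi$ thus changes by

$$\frac{\theta^2}2\left[\operatorname{Var}_\nu\varphi-\sum_{i\text{ free}}\frac{\gamma_i^2}{2\nu_i(1-\nu_i)}\right]+o(\theta^2).$$

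By minimality, the bracket is nonnegative. Cauchy–Schwarz now gives

$$\operatorname{Var}_\nu\varphi=\sum_{i\text{ free}}w_i\gamma_i\le\Big(\sum_{i\text{ free}}w_i^2\nu_i\Big)^{1/2}\big(2\operatorname{Var}_\nu\varphi\big)^{1/2}.$$

With Step 1, this yields $\operatorname{Var}_\nu\varphi\le44\sum_ip_iw_i^2$. ∎

### 4.2 The variance

**Theorem 2.** *On any independent-edge graph, every unbiased $r$-pass $S$-bit estimator satisfies*

$$V+T\ \ge\ \frac{c\,T^2}{r^3\,\rho\,S\min(S,d)} .$$

*Proof.* The simulation of Section 3.1 has $3r$ turns. We extend each turn as follows. After the speaker announces the eight states, let $\mu$ be the public posterior of her input. Decompose it as in Lemma 3(c). Holding input $z$, she announces the index $j$ with probability $\lambda_j\nu^j(z)/\mu(z)$. Her posterior then becomes $\nu^j$. These announcements do not affect the eight runs.

Between turns, the three posteriors are independent and clean. For each player $i$, the conditional variance therefore satisfies

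$$\operatorname{Var}\Big(\sum_{e\in E_i}w_e\xi_e\Big)\le88\sum_{e\in E_i}p_ew_e^2, \tag{5}$$

where $w$ may depend on $\omega$ and the transcript so far.

Let $\widehat A_i$ be the current posterior mean of $A_i$, and let $\Psi_i$ be the potential of player $i$'s posterior. Lemma 3(a) gives $\|\widehat A_i\|^2\le4\Psi_i$. By (b) and (c), one turn of player $i$ raises $\Psi_i$ by at most $8S\ln2\le6S$ in conditional expectation, whatever the past. The other turns leave $\Psi_i$ unchanged.

Suppose players $i\ne l$ have had $a_i$ and $a_l$ turns. Since potentials are nonnegative, induction on the turns gives

$$\mathbb E\Psi_i\le6Sa_i,\qquad\mathbb E[\Psi_i\Psi_l]\le36S^2a_ia_l .$$

Consequently, after every turn,

$$\mathbb E\|\widehat A_i\|^2\le24rS,\qquad\mathbb E\|\widehat A_i\widehat A_l\|^2\le576r^2S^2. \tag{6}$$

We need a second bound on the product. By conditional independence, $\widehat A_i\widehat A_l$ is the posterior mean of $A_iA_l$. It is therefore a martingale, and it starts at zero.

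In a turn of player $i$, the $(u,w)$ entry changes by the update in the posterior mean of $\sum_v(A_i)_{uv}(\widehat A_l)_{vw}$. The conditional second moment of this update is at most the conditional variance of the sum. By (5), the total over all entries is at most

$$88\sum_{u,v,w}p_{uv}(\widehat A_l)_{vw}^2\le88d\,\|\widehat A_l\|^2 .$$

Turns of player $l$ are symmetric, and the remaining player changes nothing. Martingale increments are orthogonal, so (6) gives $\mathbb E\|\widehat A_i\widehat A_l\|^2\le2r\cdot88d\cdot24rS$. Combining the two bounds,

$$\mathbb E\|\widehat A_i\widehat A_l\|^2=O\big(r^2S\min(S,d)\big). \tag{7}$$

Finally, the posterior mean $\widehat F=\operatorname{tr}(\widehat A_1\widehat A_2\widehat A_3)$ is also a martingale starting at zero. Consider a turn of player 3, and put $W=\widehat A_1\widehat A_2$. The increment of $\widehat F$ is the update in the posterior mean of

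$$\sum_{\{u,w\}\in E_3}(W_{uw}+W_{wu})\,\xi_{uw}.$$

By (5), its conditional second moment is at most $176\rho\|W\|^2$. The trace is cyclic, so the same argument applies to the other players. Summing over the $3r$ turns and using (7), we have at the end

$$\mathbb E\widehat F^2=O\big(r^3\rho S\min(S,d)\big).$$

The final transcript and $\omega$ determine $Z$. Lemma 1 with $U=F$, together with (2), proves the theorem. ∎

## 5 Centered Star Sampling (CSS)

### 5.1 The algorithm

A pool spends memory on each wedge separately. In contrast, $n$ stored neighbours of one node represent $\binom n2$ wedges. Thus $s$ words can represent about $s\min(s,d)$ wedges, which is the quantity in our lower bounds.

The price is that these wedges come from few nodes, and the degrees of those nodes fluctuate. CSS subtracts a term that tracks this fluctuation. It then estimates the subtracted term separately, from many more nodes.

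Let $\Lambda_v(i)$ be the number of wedges centred at $v$ just before the $i$th edge arrives. For a parameter $L>0$, put

$$X_v=\frac1L\sum_{i=1}^M\Lambda_v(i).$$

A degree counter and a running sum suffice to compute $X_v$.

> **Algorithm 1: CSS.** Input: $N$, $L$, and integers $k,\ell\ge1$ and $n\ge2$.
>
> 1. Choose nodes $v_1,\dots,v_k,u_1,\dots,u_\ell$ independently and uniformly. Compute $X_v$ for each of them.
> 2. For each $j\le k$, keep an independent reservoir $R_j$ of capacity $n$ over the neighbours of $v_j$ seen so far [21]. Start with $Y_j=0$.
> 3. If the $i$th edge has both ends in $R_j$, add $\Lambda_{v_j}(i)/\binom{|R_j|}2$ to $Y_j$.
> 4. Output
> $$\widehat\Delta_{CSS}=\frac Nk\sum_{j=1}^k(Y_j-X_{v_j})+\frac N\ell\sum_{j=1}^\ell X_{u_j}.$$

The quantities $LX_v$ and $\binom n2Y_j$ are integers. For $n\le N$, CSS therefore uses $O((kn+\ell)\log N)$ bits on every stream.

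### 5.2 Example

Take the stream $(1,2),(1,3),(1,4),(2,3),(3,4)$, with $v_1=1$ and $n=2$. After three edges, $R_1$ is a uniform pair from $\{2,3,4\}$, and its weight is $3$. Two of the three possible pairs are closed later. So $\mathbb EY_1=2$, which counts the triangles $123$ and $134$. The values of $\Lambda_1(i)$ are $0,0,1,3,3$, so $X_1=7/L$.

### 5.3 The unbiased estimator

Fix any stream, and consider a triangle whose first two edges meet at $v$ and whose last edge is the $i$th. Suppose $v_j=v$. When that last edge arrives, its ends lie in $R_j$ with probability $\binom{|R_j|}2/\Lambda_v(i)$. The triangle therefore contributes $1$ in expectation.

Every triangle has exactly one such node $v$, so $\mathbb E[NY_j]=\Delta$. The two groups of $X$ terms cancel in expectation. Hence CSS is unbiased for every graph, every order and every choice of parameters.

### 5.4 The variance

**Theorem 3.** *For an integer $s\ge2$, run CSS with $L=N(b-1)/2$, $n=\max\{2,\lceil\min(s,d)\rceil\}$, $k=\lceil s/n\rceil$ and $\ell=s$. It is unbiased, makes one pass and uses $O(s\log N)$ bits. On a community graph, without knowing the groups, it has*

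$$\mathrm{RSE}^2=O\!\left(\frac1{\rho\,s\min(s,d)}\right).$$

*Proof.* Only the variance remains to be bounded. Fix a node $v$ with its reservoir, and write $X,Y$ for its two statistics. Condition on the edges at $v$, their times, and the reservoir coins.

Let $D$ be the final degree of $v$, and put $\lambda=\binom D2$. Let $\Lambda(t)\le\lambda$ count the wedges at $v$ just before time $t$, and define

$$Q=\rho\int_0^1\Lambda(t)\,dt .$$

Since $D$ is binomial with mean $d\ge1$, we have $\mathbb ED^j=O(d^j)$ for $j\le6$.

*$Y$ is close to $Q$.* For an admissible pair $e$ not containing $v$, let $a_e(t)$ be the amount that Step 3 would add if $e$ arrived at time $t$. Then $Y=\sum_ex_ea_e(t_e)$ is a sum of conditionally independent terms. All pairs in the reservoir are admissible, so

$$\sum_ea_e(t)=\Lambda(t),\qquad\sum_ea_e(t)^2\le\lambda\Big(1+\lambda\big/\tbinom n2\Big).$$

Thus $Y$ has conditional mean $Q$, and conditional variance at most $\rho\lambda(1+\lambda/\binom n2)$. It follows that

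$$\mathbb E(Y-Q)^2=O(\rho d^2+\rho d^4/n^2). \tag{8}$$

*$X$ is close to $Q$.* There are exactly $L$ admissible pairs, and $X=L^{-1}\sum_ex_e\Lambda(t_e)$. The pairs not containing $v$ contribute conditional mean $(1-(b-1)/L)Q$ and conditional variance at most $\rho\lambda^2/L$. The pairs containing $v$ contribute a fixed amount between $0$ and $D\lambda/L$. Also, $(b-1)Q\le d\lambda$ and $L\ge d^2/(2\rho^2)$. Hence

$$\mathbb E(X-Q)^2\le\mathbb E\left[\frac{\rho\lambda^2}L+\frac{(D+d)^2\lambda^2}{L^2}\right]=O(\rho d^2). \tag{9}$$

*$Q$ is concentrated.* Remove the conditioning, and write

$$Q=\rho\sum_{u<w}x_{vu}x_{vw}\big(1-\max(t_{vu},t_{vw})\big).$$

Terms with no common pair are independent. Counting the remaining covariances gives

$$\operatorname{Var}Q\le\rho^2(d^2+d^3). \tag{10}$$

Given the stream, the $k+\ell$ summands of CSS are independent. A variance is at most the second moment about any constant. By the symmetry of the nodes,

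$$V\le\frac{N^2}k\,\mathbb E(Y-X)^2+\frac{N^2}\ell\,\mathbb E(X-\mathbb EQ)^2 .$$

Using (8)–(10) and $n\le2d$, we obtain

$$V=O\!\left(N^2\rho d^4\Big(\frac1{kn^2}+\frac1{\ell d}\Big)\right).$$

Both $kn^2$ and $\ell d$ are at least $s\min(s,d)$. Dividing by $T^2$ and using (1) completes the proof. ∎

### 5.5 The best memory size

**Corollary 1.** *Consider a community graph, and let $T^{-1/2}\le\varepsilon\le1$. Put $P=1/(\varepsilon^2\rho)$ and $m=P/d+\sqrt P$. For an unbiased estimator to achieve $\mathrm{RSE}\le\varepsilon$:*

1. *$O(m\log N)$ bits suffice, in one pass;*
2. *$\Omega(m\log(1/\rho))$ bits are necessary in one pass;*
3. *$\Omega(m/r^3)$ bits are necessary in $r$ passes.*

*In particular, if $\rho\le N^{-\eta}$ for a fixed $\eta>0$, the one-pass optimum is $\Theta_\eta(m\log N)$ bits.*

*Proof.* For the first claim, apply Theorem 3 with $s$ a sufficiently large constant multiple of $m$.

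For the other two, note that $\mathrm{RSE}\le\varepsilon$ implies $V+T\le2\varepsilon^2T^2$. Every admissible pair has $\tau_e=(b-2)\rho^2\le\rho d$, so

$$\sum_ep_e\sqrt{\tau_e}\ge\frac{3T}{\sqrt{\rho d}},\qquad\sum_e\tau_e\sqrt{p_e}=\frac{3T}{\sqrt\rho}.$$

With $s=S/\log_2(1/\rho)$, Theorem 1 gives $sd\ge cP$ and $s^2\ge cP$. Theorem 2 gives $Sd\ge cP/r^3$ and $S^2\ge cP/r^3$. ∎

## 6 Conclusion and Discussion

On community graphs, the pool size $P$ of PES can be replaced by $P/d+\sqrt P$. In the range of Corollary 1, no unbiased estimator with a memory cap and a constant number of passes improves on CSS by more than a factor $O(\log N)$.

This also shows where PES stands. For one pass, bounded expected degree and polynomially small $\rho$, its pool size is already of optimal order. As the degree grows, the possible saving grows in proportion, until it stops at $\sqrt P$.

The unbiasedness assumption cannot be dropped. On a community graph, $\operatorname{Var}\Delta\le T(1+3\rho d)$, so the constant output $T$ is typically accurate and uses no memory. Our lower bounds measure the cost of having the right mean on every stream.

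Three questions remain open here. First, we average the variance over the random graph, and do not show that it is large for most individual graphs. Second, we do not treat estimators that are unbiased only after averaging over the order. Third, Theorem 1 applies to heavy-tailed degrees, but our matching estimator is analysed only on community graphs.
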